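# Periodic Designs Can Shrink the Time-Averaged Inescapable Ellipsoid of a Time-Invariant Plant by a Factor of Order √n, and No More

Claude

*Autonomous unpublished manuscript*

**Abstract**—The inescapable-ellipsoid method for rejecting bounded disturbances was recently extended to periodic gains and a periodic multiplier $\alpha(t)$, with a time-averaged trace as the criterion. For time-invariant plants, existing designs keep both the gains and the multiplier constant. This paper determines the cost of that restriction. For continuous-time plants of order $n$ under the standard Riccati assumptions, the worst-case ratio between the best stationary and the best periodic linear design is $\min\{\sqrt n,\log 2\kappa\}$ up to absolute constants, where $\kappa$ bounds $\sup\alpha/\inf\alpha$. The law holds for state feedback, observers, and output feedback, with no limit on the numbers of inputs and outputs. If the time average is replaced by the maximum over a period, stationary state feedback and observers are exactly optimal, and stationary output feedback is optimal within an absolute constant.

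**Index Terms**—Invariant ellipsoids, periodic control, bounded disturbances, Riccati equations, performance limits.

## I. Introduction

When a disturbance is known only through a bound on its amplitude, a controller is naturally judged by a set that the state cannot leave. Inescapable (invariant) ellipsoids are the most tractable sets of this kind [1], [2], although they can be conservative [3]. Each depends on a positive multiplier $\alpha$, which must be chosen together with the controller.

For linear time-invariant (LTI) plants, the trace of the ellipsoid was first minimized by linear matrix inequalities [4]. Peregudin and Furtat [5] then solved the state-feedback, filtering, and output-feedback problems by Riccati equations and a search over a constant $\alpha$. They also showed that the cost need not be convex in $\alpha$. A globally certified scalar search is now available for discrete-time state feedback [6]. All these designs are *stationary*: neither the gains nor the multiplier depend on time.

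Dogadin and Peregudin [7] made $\alpha(\cdot)$ a periodic design variable and measured the ellipsoid by its time-averaged trace. They solved the three design problems for a given $\alpha(\cdot)$ and proposed an iteration for the multiplier, reporting that constant initial guesses usually lead to the global optimum. An LTI plant is periodic with every period, so their formulation raises a question about the whole stationary theory: *is the best ellipsoidal design for an LTI plant stationary, and if not, how much is lost?*

Earlier results suggest that nothing is lost. Periodic control can improve gain margins [8], but linear time variation does not improve optimal induced-norm disturbance rejection [9], [10]. A time-varying multiplier also gives nothing for a fixed LTI loop (Section II). We show that the conclusion changes when the gains and the multiplier vary together. We know of no earlier bound, in either direction, on this advantage.

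**Contributions of this Paper:**

- Explicit multi-input LTI plants of order $n$ on which a periodic design reduces the time-averaged size, relative to every stationary design, by a factor of order $\sqrt n$.
- A matching upper bound for all three linear design problems under the standard Riccati assumptions, with the sharp dependence on the range of $\alpha(\cdot)$.
- A proof that, for the maximum size over a period, the advantage vanishes for state feedback and observers and is bounded for output feedback.

## II. Analysis: Periodic Ellipsoids and Their Size

Consider a system with piecewise-continuous $T$-periodic matrices,

$$\dot x=A(t)x+B(t)w,\qquad z=C(t)x,\qquad \|w(t)\|\le1, \tag{1}$$

and let $G(t,\tau)$ be its impulse response. Vector norms are Euclidean, and matrix norms are Frobenius norms unless marked "op".

**Definition 1 (Admissible multiplier).** Let $\alpha(\cdot)$ be piecewise continuous and $T$-periodic, with $\inf\alpha>0$. Put $\theta(t)=\int_0^t\alpha$ and $\bar\alpha=\theta(T)/T$. The multiplier is *admissible* if $A(t)+\frac{\bar\alpha}{2}I$, or equivalently $A(t)+\frac{\alpha(t)}2I$, is exponentially stable. Its *depth* is $\sup\alpha/\inf\alpha$.

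For an admissible multiplier, the periodic solution of

$$\dot P=AP+PA^\top+\alpha P+\alpha^{-1}BB^\top$$

defines an inescapable ellipsoid $\{P(t)^{1/2}\xi:\|\xi\|\le1\}$, which we allow to be degenerate [1], [7]. Its instantaneous size is

$$\zeta(t)=\operatorname{tr}\big(CPC^\top\big)(t)=\int_{-\infty}^t\frac{e^{\theta(t)-\theta(\tau)}}{\alpha(\tau)}\,\|G(t,\tau)\|^2d\tau . \tag{2}$$

Every trajectory starting from rest satisfies $\|z(t)\|^2\le\zeta(t)$. The criterion of [7] is

$$\operatorname{size}=\frac1T\int_0^T\zeta(t)\,dt. \tag{3}$$

For an LTI system we use the same letter for the transfer function and the impulse response, and write

$$\|G\|_a^2=\int_0^\infty e^{at}\|G(t)\|^2dt.$$

The constant multiplier $a$ gives the size $\|G\|_a^2/a$. By Jensen's inequality, the mean over $\tau$ of $e^{\theta(\tau+s)-\theta(\tau)}/\alpha(\tau)$ is at least $e^{\bar\alpha s}/\bar\alpha$. Hence, for an LTI loop, no periodic multiplier is better than its own mean.

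## III. Design: Stationary Versus Periodic

### A. The Three Design Problems

Consider an LTI plant of order $n$:

$$\dot x=Ax+B_1w+B_2u,\qquad y=C_1x+D_1w,\qquad z=C_2x+D_2u. \tag{4}$$

We use the standard assumptions of [7].

- **(A1)** $(A,B_2)$ is stabilizable, $(C_2,A)$ is observable, and $D_2^\top[\,C_2\;\;D_2\,]=[\,0\;\;I\,]$.
- **(A2)** $(C_1,A)$ is detectable, $(A,B_1)$ is controllable, and $D_1[\,B_1^\top\;\;D_1^\top]=[\,0\;\;I\,]$.

The design problems are as follows.

- **(S)** *State feedback*, under (A1): $u=K(t)x$.
- **(F)** *Filtering*, under (A2): $u=0$ and $\dot{\hat x}=A\hat x+L(t)(C_1\hat x-y)$. The regulated output is $C_w(x-\hat x)$, with $C_w$ constant.
- **(O)** *Output feedback*, under (A1) and (A2): $\dot x_c=A_c(t)x_c+B_c(t)y$ and $u=C_c(t)x_c$, with a controller of any finite order.

A *periodic design* is a periodic controller or observer together with an admissible multiplier for the closed loop. The designer chooses their common period. The design is *stationary* if all its matrices and its multiplier are constant.

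Let $J_0$ be the infimum of (3) over stationary designs. For $1\le\kappa\le\infty$, let $J_\kappa$ be the infimum over periodic designs of depth at most $\kappa$. For each problem, let $\Gamma(n,\kappa)$ be the least constant such that

$$J_0\le\Gamma(n,\kappa)\,J_\kappa$$

for all plants of order at most $n$, with any numbers of inputs and outputs.

The stationary optimum is known. Define

$$\begin{aligned}
\mathcal R_a(Q)&=A^\top Q+QA+aQ+C_2^\top C_2-QB_2B_2^\top Q,\\
\mathcal R_a^\circ(P)&=AP+PA^\top+aP+B_1B_1^\top-PC_1^\top C_1P,\\
c(Q,P)&=\operatorname{tr}(B_1^\top QB_1)+\operatorname{tr}(B_2^\top QPQB_2).
\end{aligned}$$

Let $Q_a,P_a\succ0$ be the stabilizing solutions of $\mathcal R_a=0$ and $\mathcal R^\circ_a=0$. They exist when $(A+\frac a2I,B_2)$ is stabilizable and $(C_1,A+\frac a2I)$ is detectable, respectively.

Let $\mathcal G_a$ be the set of closed-loop transfer functions of LTI designs for which $a$ is admissible. By $\mathcal H_2$ theory for the shifted plant [11], [5],

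$$q(a):=\min_{G\in\mathcal G_a}\|G\|_a^2=
\begin{cases}\operatorname{tr}(B_1^\top Q_aB_1)&\text{in (S)},\\ \operatorname{tr}(C_wP_aC_w^\top)&\text{in (F)},\\ c(Q_a,P_a)&\text{in (O)},\end{cases}
\qquad J_0=\inf_{a>0}\frac{q(a)}a. \tag{5}$$

In (O), one also has $q(a)=\operatorname{tr}(C_2P_aC_2^\top)+\operatorname{tr}(C_1P_aQ_aP_aC_1^\top)$.

### B. Plants That Favor Periodic Designs

Fix an integer $M$. For $k=0,\dots,M-1$ and $j=1,\dots,M$, put

$$\lambda_k=2^k,\qquad \Omega_k=7M\lambda_k,\qquad s_{kj}=1-\tfrac12\lambda_k+2\pi\mathrm i\,j\lambda_k,\qquad \Lambda=2^{M-1}.$$

Consider the plant

$$\begin{aligned}
\dot v&=u_v+w_1,\\
\dot\xi_{kj}&=s_{kj}\xi_{kj}+\Omega_kv+u_k,\\
\dot\eta&=-\tfrac\Lambda2\eta+u_\eta+\tfrac{\sqrt M}{4}w_2,
\end{aligned}\qquad\qquad z=\begin{bmatrix}\varepsilon x\\ u\end{bmatrix}. \tag{6}$$

The states $\xi_{kj}$ are complex and all other variables are real, so the real state $x$ has dimension $n=2M^2+2$. An integrator drives $M$ banks of oscillators. The control $u_k=-\Omega_kv$ *shields* bank $k$ from the integrator.

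**Theorem 1.** *For every $M\ge50$ there is $\varepsilon>0$ such that problem (S) for the plant (6) has the following properties.*

*(I) Every stationary design has size at least $M/32$.*

*(II) Some periodic design of depth $2^{M-1}$ has size at most $132$.*

*(III) If $q(a)/a\le\frac32J_0$, then under the gain $K=-B_2^\top Q_a$ a constant unit disturbance gives $\lim_{t\to\infty}\|z(t)\|^2\ge M/36$.*

*Statements (I) and (II) also hold in problem (F) for the transposed plant.*

A constant multiplier forces the controller to deal with every bank that is slow compared with $\alpha$. A decreasing multiplier forces it to deal only with the banks that are slow compared with the *future average* of $\alpha$. That average can be smaller than the current value by a factor of order $M$ for most of the period.

By (III), the difference is visible in trajectories. The near-optimal stationary Riccati designs reach a squared output of at least $M/36$. The periodic design keeps the long-run mean of $\|z\|^2$ at most $132$ for every permitted disturbance.

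### C. The Sharp Bound

The main result shows that the plants (6) are extremal up to a constant.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, in each of the problems (S), (F), and (O), for all $n\ge1$ and $1\le\kappa\le\infty$,*

$$c_1\min\{\sqrt n,\log2\kappa\}\;\le\;\Gamma(n,\kappa)\;\le\;c_2\min\{\sqrt n,\log 2\kappa\}.$$

The hard part is the bound $c_2\sqrt n$, which must hold for every period and depth. From a short stretch of a periodic design, we extract an LTI controller that is cheap but may lack the required decay rate. We then restore that rate, at a price proportional to a count of slow Riccati poles. Over all dyadic rates together there are only $O(n)$ such poles, and a maximal inequality turns this count into the square root. All proofs are in the Appendix.

### D. The Maximum Size Over a Period

The unbounded advantage depends on the time average in (3).

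**Theorem 3.** *In problems (S) and (F), every periodic design satisfies*

$$\sup_t\zeta(t)\ge q(\bar\alpha)/\bar\alpha\ge J_0.$$

*In problem (O), every periodic design satisfies $\sup_t\zeta(t)\ge J_0/180$.*

### E. Consequences for the Search Over α

On an LTI plant, each step of [7, Algorithm 1] maps a constant multiplier to a constant multiplier. By Theorem 1, the algorithm can therefore miss the global optimum by a factor of order $\sqrt n$ from *every* constant initial guess. On the other hand, Theorem 2 shows that a global search over the single number $a$ in (5) approximates the infinite-dimensional problem within a factor $c_2\sqrt n$.

These results are consistent with [9], [10]. Those papers concern induced norms, whereas $J_0$ and $J_\kappa$ are sizes of ellipsoids.

## IV. Numerical Example

Theorem 1 needs a large $M$ to show a gap, but a strict gap already occurs at order three. Consider (S) for

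$$\dot x_1=u_1+w_1,\qquad \dot x_2=x_1+u_2,\qquad \dot x_3=-\tfrac16x_3+w_2,\qquad z=(\varepsilon x,u).$$

Admissibility requires $\bar\alpha<1/3$. The least value of $\int_0^\infty e^{at}\|u\|^2dt$ that brings $(x_1,x_2)$ from $(1,0)$ to zero is the first diagonal entry of the inverse of the Gramian

$$\int_0^\infty e^{-at}\begin{bmatrix}1&-t\\-t&1+t^2\end{bmatrix}dt .$$

This value is $af(a)$, where $f(a)=1+1/(1+a^2)$. Hence $J_0\ge f(1/3)=1.9$ for every $\varepsilon>0$.

Now let $\alpha=1$ on the first $30\%$ of the period and $\alpha=0.04$ on the rest, so that $\bar\alpha=0.328$. If an impulse in $w_1$ arrives at least $R$ time units before the next switch, remove it by the minimum-energy control of duration $R$. Remove the other impulses in $w_1$ by a fixed control of unit duration.

The periodic Riccati feedback does at least as well as these controls (see the proof of Theorem 1). Let $\varepsilon\to0$, then $T\to\infty$, then $R\to\infty$. The resulting upper bound on the size tends to

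$$0.3f(1)+0.7f(0.04)<1.85.$$

This example uses only the nonconvexity of $f$, as in quasi-steady optimal periodic control [12]. The unbounded gap in Theorem 1 uses anticipation of the future multiplier.

## V. Conclusion

For LTI plants under the standard assumptions, stationary designs can exceed the best time-averaged ellipsoid size by a factor of order $\sqrt n$, and by no more. For the maximum size over a period, they lose nothing in state feedback and filtering, and at most a constant factor in output feedback.

The constants obtained here are far apart and have not been optimized. It remains open whether $180$ can be replaced by $1$ in Theorem 3, and what the growth rate is when the number of inputs is fixed.

## Appendix

### Proof of Theorem 1

The substitution $u_k\mapsto u_k-\Omega_kv$ splits (6) into controllable single-input blocks. Thus the plant is controllable, and (A1) holds.

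*Part (I).* Let the multiplier be $a\le2\Lambda$. Choose $k\le M-1$ with $2\lambda_k\le a+2<4\lambda_k$. Let $u$ be the control response to an impulse in $w_1$, and denote Laplace transforms by hats.

Since $a+2\operatorname{Re}s_{kj}\ge\lambda_k$, all closed-loop transforms are finite at $s_{kj}$. The identities $(s-s_{kj})\hat\xi_{kj}=\Omega_k\hat v+\hat u_k$ and $s\hat v=1+\hat u_v$ give

$$\hat u_v(s_{kj})+\frac{s_{kj}}{\Omega_k}\hat u_k(s_{kj})=-1.$$

As $|s_{kj}|\le\Omega_k$, we have $\|\hat u\|^2\ge\frac12$ at each of the $2M$ points $s_{kj},\bar s_{kj}$.

Put $h=1/\lambda_k$ and $\gamma=\operatorname{Re}s_{kj}$. Parseval's identity and the Cauchy–Schwarz inequality yield

$$M\le h\int_0^h\Big\|\sum_{r\ge0}e^{-\gamma(t+rh)}u(t+rh)\Big\|^2dt\le\frac{h\,\|u\|_a^2}{1-e^{-(a+2\gamma)h}}\le\frac{2\|u\|_a^2}{\lambda_k}.$$

So the size is at least $\|u\|_a^2/a\ge M/8$ whenever $a\le2\Lambda$.

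For $a>2\Lambda$, consider the decoupled $\eta$-block. Its Riccati solution satisfies $Q_\eta\ge a-\Lambda$, so $q(a)/a\ge\frac M{16}(1-\Lambda/a)\ge M/32$.

*Part (II).* Define the $T$-periodic multiplier by

$$\alpha(t)=\lambda_k\quad\text{when}\quad \frac{k^2}{M^2}<\frac{T-t}{T}\le\frac{(k+1)^2}{M^2}.$$

It is nonincreasing on $[0,T)$, and $\bar\alpha<\Lambda$.

By periodic linear-quadratic theory [13], the equation $-\dot Q=\mathcal R_{\alpha(t)}(Q)$ has a stabilizing periodic solution. Moreover, $x_0^\top Q(\tau)x_0$ is the minimum of

$$\int_\tau^\infty e^{\theta(t)-\theta(\tau)}\|z(t)\|^2dt$$

over all controls, with $x(\tau)=x_0$ and $w=0$. By (2), the gain $-B_2^\top Q(t)$ has size $\frac1T\int_0^T\operatorname{tr}(B_1^\top QB_1)/\alpha\,d\tau$, as in [7]. It therefore suffices to exhibit open-loop responses to impulses.

To an impulse in $w_2$, apply no control. The cost is $O(\varepsilon^2)$ because $\bar\alpha<\Lambda$.

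Consider an impulse in $w_1$ at $\tau\in[0,T)$, where $\alpha(\tau)=\lambda_k$, and put $r=T-\tau$. Monotonicity of $\alpha$ gives

$$\frac1r\int_\tau^T\alpha\le\frac{\sum_{i\le k}(2i+1)2^i}{(k+1)^2}\le\frac{4\lambda_k}{k+1}. \tag{7}$$

On $[\tau,T]$, shield the banks $i$ with $\lambda_i\le8\lambda_k/(k+1)$, and set the other $u_i$ to zero. Let $\omega^2$ be the sum of $\Omega_i^2$ over the shielded banks. Then $\omega\le65M\lambda_k/(k+1)$. Set $u_v=-bv$ with $b=\lambda_k+\omega$. The weighted control energy on $[\tau,T]$ is at most

$$\frac{b^2+\omega^2}{2b-\lambda_k}\le b\le\lambda_k\Big(1+\frac{65M}{k+1}\Big). \tag{8}$$

Shielded banks stay at zero. An unshielded bank satisfies $\lambda_i\ge4+4\lambda_k/(k+1)$ and

$$|\xi_{ij}(T)|\le\Omega_i\,r\max\{e^{-br},e^{(1-\lambda_i/2)r}\}.$$

With (7), this gives $e^{\theta(T)-\theta(\tau)}\|x(T)\|^2\le C_M(1+r^2)e^{-r}$, where $C_M$ denotes constants depending only on $M$. Steer the state to zero on $[T,T+1]$. The additional weighted energy is at most $C_M(1+r^2)e^{-r}$, whose mean over $\tau$ is $O(1/T)$.

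For fixed $T$, the state penalty adds $O(\varepsilon^2)$. The size is thus at most

$$\sum_{k=0}^{M-1}\frac{2k+1}{M^2}\Big(1+\frac{65M}{k+1}\Big)+O(1/T)+O(\varepsilon^2)\le131+O(1/T)+O(\varepsilon^2).$$

Choose $T$ large and then $\varepsilon$ small.

*Part (III).* Shield all banks, use (8) with $a$ in place of $\lambda_k$ up to its middle term $b=a+\omega$, and let $a\to\infty$. Since $Q_\eta/a\to1$, this gives $J_0\le1+M/16$. For $M\ge50$ it follows that $\frac32J_0<M/8$.

Part (I) then forces $a>2\Lambda$, so $Q_\eta>\Lambda$. Under $w=(0,1)$,

$$|u_\eta(t)|\to\frac{\sqrt M}{4}\cdot\frac{Q_\eta}{Q_\eta+\Lambda/2}\ge\frac{\sqrt M}6 .$$

*Filtering.* Replace $(A,B_1,C_1,D_1,C_w)$ by $(A^\top,C_2^\top,B_2^\top,D_2^\top,B_1^\top)$ from (6). The function $q$ is unchanged, which gives (I).

For (II), use the multiplier $\alpha(-t)$. After time reversal, the filter Riccati equation of [7, Theorem 5] is the Riccati equation for the cost

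$$\int_\tau^\infty e^{\theta(t)-\theta(\tau)}\frac{\|z(t)\|^2}{\alpha(t)}\,dt.$$

The size is the mean optimal cost, summed over the columns of $B_1$ as initial states.

Use the same controls as before. Their weighted squared norm on $[\tau,T]$ is at most $C_Me^{-(t-\tau)}$. Replacing $1/\alpha(\tau)$ by $1/\alpha(t)$ there adds at most $C_Me^{-r'}$, where $r'$ is the time to the next switch. This has mean $O(1/T)$, and the other error terms keep their orders. ∎

### Reduction to Output Feedback

**Auxiliary Lemma 1.** *The value of $\Gamma(n,\kappa)$ in (O) is at least its values in (S) and (F).*

*Proof.* Given a plant and a periodic design for (S), introduce new disturbances $w',w''$. Add $\varepsilon w'$ to $\dot x$ and measure $y=x/\varepsilon+w''$. The new plant satisfies (A1) and (A2), and by (5) its $J_0$ is no smaller.

Use the same multiplier and $u=K(t)\hat x$, with observer gain $-I$. The estimation error has state matrix $A-I/\varepsilon$, so its impulse response has $\|\cdot\|_{\bar\alpha}$-norm $O(\sqrt\varepsilon)$. The new design is admissible for small $\varepsilon$. The weight in (2) is comparable with $e^{\bar\alpha(t-\tau)}$, so the size tends to the original one as $\varepsilon\to0$.

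Given a plant and a periodic design for (F), add $u/\varepsilon$ to $\dot x$ and take $z=(C_wx,\varepsilon x,u)$. The formula following (5) shows that $J_0$ does not decrease. Keep $L(t)$ and the multiplier, add $u/\varepsilon$ to the observer, and put $u=-\hat x$. The error dynamics are unchanged, while $\hat x$ has state matrix $A-I/\varepsilon$ and a response of norm $O(\sqrt\varepsilon)$. The size again converges. ∎

### Notation for the Upper Bounds

Fix a periodic design for (O), with size $J$. Admissibility excludes uncontrollable modes of $(A,B_2)$ and unobservable modes of $(C_1,A)$ in $\operatorname{Re}s\ge-\bar\alpha/2$. Thus $Q_a$ and $P_a$ exist for $0<a\le\bar\alpha$.

Replacing $\alpha$ by $\beta\alpha$ with $0<\beta\le1$ preserves admissibility and depth, and multiplies $\zeta$ by at most $1/\beta$. Taking a large multiple of $T$ and $\beta$ arbitrarily close to $1$, we may assume that $p=\theta(T)$ is an integer.

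Define $t_j$ by $\theta(t_j)=j$. The *cells* $I_j=[t_j,t_{j+1}]$ have $p$-periodic lengths $\ell_j$. Sums and counts over $j$ run over one period, so $\sum_j\ell_j=T$. Put

$$S_{jr}=\sum_{i\in\mathbb Z:\,|i-j|<r}\ell_i,\qquad \mu_j=\sup_{r\in\mathbb N}\frac{S_{jr}}r,\qquad Z_j=\int_{t_j}^\infty e^{-(\theta(t)-j)/2}\zeta(t)\,dt.$$

We use the one-sided maximal inequality [14]. For a nonnegative periodic function or sequence with mean $m$, the fraction of points at which some forward average exceeds $\lambda$ is at most $m/\lambda$. The same holds for backward averages. This inequality and a geometric series give

$$\#\{j:\mu_j>\lambda\}\le\frac{4T}\lambda,\qquad\quad \sum_jZ_j\le3JT. \tag{9}$$

Along every trajectory of (4) with $w=0$,

$$\frac d{dt}\big(e^{at}x^\top Qx\big)+e^{at}\|z\|^2=e^{at}\big(x^\top\mathcal R_a(Q)x+\|u+B_2^\top Qx\|^2\big). \tag{10}$$

Let $g$ be nondecreasing with $g(0)=0$. Call $Q$ a *lower bound for $g$* if

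$$\int_0^\infty e^{g(s)}\|z(s)\|^2ds\ge x(0)^\top Qx(0)$$

for all such trajectories with $e^{\bar\alpha s}\|x(s)\|^2\to0$. Define a *dual lower bound* $P$ in the same way for the dual plant

$$\dot\psi=A^\top\psi+C_1^\top v,\qquad\text{with output}\quad B_1^\top\psi+D_1^\top v.$$

By (10), $Q_a$ and $P_a$ are such bounds for $g(s)=as$ when $a\le\bar\alpha$. For matrix trajectories we apply these bounds column by column.

**Auxiliary Lemma 2 (One cell).** *Let $a\ell_j\le\frac12$. Let $Q\succeq0$ be a lower bound for $g$ with $\mathcal R_a(Q)\succeq0$, and let $P$ be a dual lower bound for $g^\circ$. If $g(S_{jr})\le r/2$ and $g^\circ(S_{jr})\le r/2$ for all $r\ge1$, then*

$$\ell_j^2\,c(Q,P)\le15Z_j.$$

*Proof.* Counting cells forward from $t_j$ and backward from $t_{j+1}$ gives

$$g(s)\le\frac{\theta(t_j+s)-j+1}2,\qquad g^\circ(s)\le\frac{j+2-\theta(t_{j+1}-s)}2. \tag{11}$$

Put $\rho(t)=e^{a(t-t_{j+1})}$ on $I_j$ and $\rho(t)=e^{g(t-t_{j+1})}$ afterwards. Then $\rho\ge e^{-1/2}$ on $I_j$, and $\rho(t)\le e^{(\theta(t)-j+1)/2}$ for all $t\ge t_j$.

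Let $X(t,\tau)$ and $U(t,\tau)$ be the closed-loop impulse responses of the plant state and the control. Put $E=U+B_2^\top QX$. For $\tau<t_{j+1}$ and $t'=\max\{\tau,t_j\}$, use (10) on $[t',t_{j+1}]$ and the lower bound after $t_{j+1}$:

$$\int_{t'}^\infty\rho\|G\|^2dt\ge\rho(t')\operatorname{tr}\big(X^\top QX\big)(t',\tau)+\int_{t'}^{t_{j+1}}\rho\|E\|^2dt. \tag{12}$$

Multiply by $e^{j-\theta(\tau)}/\alpha(\tau)$ and integrate over $\tau<t_{j+1}$. By (2), the left side is at most $e^{1/2}Z_j$.

In the first term on the right, keep only $\tau\in I_j$, where $X(\tau,\tau)=B_1$. Since $\int_{I_j}\alpha=1$, we have $\int_{I_j}\alpha^{-1}\ge\ell_j^2$. This term therefore contributes at least $e^{-3/2}\ell_j^2\operatorname{tr}(B_1^\top QB_1)$.

For the second term, let $\Phi$ be the closed-loop transition matrix and write

$$\begin{bmatrix}\psi(s)\\ \psi_c(s)\end{bmatrix}=\Phi(t,t-s)^\top\begin{bmatrix}QB_2\\ C_c(t)^\top\end{bmatrix}.$$

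Then $\psi$ solves the dual plant with input $B_c(t-s)^\top\psi_c(s)$, and its output is $E(t,t-s)^\top$. By linearity, the transpose of $\bar E(s)=\int_{I_j}E(t,t-s)\,dt$ is a dual output from the initial state $\ell_jQB_2$. Admissibility supplies the required decay.

By (11),

$$\int_{I_j}\alpha(t-s)e^{\theta(t-s)-j}dt\le e^{\theta(t_{j+1}-s)-j}\le e^{3/2-g^\circ(s)}.$$

The Cauchy–Schwarz inequality now gives

$$e^{g^\circ(s)}\|\bar E(s)\|^2\le e^{3/2}\int_{I_j}\frac{e^{j-\theta(t-s)}}{\alpha(t-s)}\|E(t,t-s)\|^2dt.$$

Integrating over $s$ shows that the second term contributes at least $e^{-2}\ell_j^2\operatorname{tr}(B_2^\top QPQB_2)$. The claim follows because $e^{5/2}<15$. ∎

### Counting Slow Poles

For an integer $i$ with $b=2^i\le\bar\alpha$, let $d_i$ be the number of eigenvalues of $A+\frac b2I-B_2B_2^\top Q_b$ with real part greater than $-3b/8$, counted with multiplicity. Define $d_i^\circ$ in the same way for the dual plant. In the next two proofs, $B=B_2$ and $C=C_2$.

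**Auxiliary Lemma 3.** $\ \sum_id_i\le28n$ *and* $\sum_id_i^\circ\le28n$.

*Proof.* For real $a$, let $\chi_a$ be the characteristic polynomial of the Hamiltonian matrix

$$\begin{bmatrix}A+\frac a2I&-BB^\top\\-C^\top C&-A^\top-\frac a2I\end{bmatrix}.$$

Its roots have real parts $\pm x_1(a),\dots,\pm x_n(a)$, with $x_m(a)\ge0$. The stable roots are the eigenvalues used to define $d_i$. Put $h(a)=\sum_mx_m(a)$.

Let $\Psi(s)=C(sI-A)^{-1}B$, $s_1=s-a/2$, and $s_2=-s-a/2$. A Schur complement and the Cauchy–Binet formula give

$$(-1)^n\chi_a(s)=\det(s_1I-A)\det(s_2I-A)\det\big(I+\Psi(s_2)^\top\Psi(s_1)\big)=\sum_\nu f_\nu(s_1)f_\nu(s_2).$$

Here $f_\nu(s)$ is $\det(sI-A)$ times a maximal minor of $\begin{bmatrix}I\\ \Psi(s)\end{bmatrix}$. These functions are real rational and do not depend on $a$. For real $x\ge0$, the Cauchy–Schwarz inequality therefore gives

$$|\chi_a(x+\mathrm i\omega)|^2\le|\chi_{a-2x}(\mathrm i\omega)|\,|\chi_{a+2x}(\mathrm i\omega)|. \tag{13}$$

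A real monic polynomial $f$ with roots $z_m$ satisfies the classical identity

$$\int_{\mathbb R}\log\frac{|f(\mathrm i\omega)|}{|\omega|^{\deg f}}\,d\omega=\pi\sum_m|\operatorname{Re}z_m|.$$

Applying it to (13) yields $2\sum_m\max\{x,x_m(a)\}\le h(a-2x)+h(a+2x)$, that is,

$$2\sum_m\big(x-x_m(a)\big)_+\le h(a-2x)+h(a+2x)-2h(a). \tag{14}$$

The function $h$ is continuous, so (14) makes it convex. Since $h(a)/|a|\to n/2$ as $|a|\to\infty$, its right derivative $h'$ lies in $[-n/2,n/2]$.

Take $a=2^i$ and $x=7a/16$ in (14). The left side is at least $ad_i/8$, and the right side is at most $\frac{7a}8\big(h'(2a)-h'(a/8)\big)$. Hence

$$d_i\le7\big(h'(2^{i+1})-h'(2^{i-3})\big).$$

Summing over $i$ gives $28n$. The dual bound follows by transposition. ∎

**Auxiliary Lemma 4.** *Put $N=20n$. Let $l\le k$ be integers with $a=2^k\le\bar\alpha$. There are a function $g$ and a lower bound $Q\succ0$ for $g$ such that*

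$$g(s)\le\min\{as,\;2^ls+4\sqrt{Nas}\},\qquad \mathcal R_a(Q)\succeq0,\qquad \operatorname{tr}\big(Q^{-1}\mathcal R_a(Q)\big)\le a\Big(1+\sum_{l<i\le k}d_i\Big).$$

*The same holds for the dual plant, with $\mathcal R_a^\circ$ and $d_i^\circ$.*

*Proof.* If $l=k$, take $Q=Q_a$ and $g(s)=as$.

*Step 1: construction.* Start from $X=Q_{2^l}$. For $b=2^{l+1},\dots,2^k$ in turn, run $\dot X=\mathcal R_b(X)$ for time $N/b$. Call the result $X_0$. Continue at rate $a$ for a further time $1/a$, reaching $X_1$. The matrix $Q$ will be a value of $X$ on this last interval.

Within a stage, $\dot X$ solves a homogeneous Lyapunov differential equation. When the rate increases, $\dot X$ jumps by a positive multiple of $X$. Since $\mathcal R_{2^l}(Q_{2^l})=0$, we have $\dot X\succeq0$ and $X\succ0$ throughout.

Each value of $X$ is the optimal cost matrix for a weight $e^{g(s)}$, over trajectories with $e^{2^ls}\|x\|^2\to0$. Here $g'$ runs through the rates used so far in reverse order and then stays at $2^l$.

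A stage of $g$ with rate $b>2^l$ ends by time $2(N+1)/b\le4N/b$. On such stages, $g'(s)\le\min\{a,4N/s\}\le2\sqrt{Na/s}$. This proves the stated bound on $g$. Comparing weights also gives

$$X_0\preceq X_1\preceq eX_0,\qquad X_1\preceq Q_a. \tag{15}$$

*Step 2: comparison with $Q_b$.* Write $Y_b=Q_b^{-1}$ and $|\psi|_b^2=\psi^\top Y_b\psi$. We claim that, after the stage of length $N/b$ with $b=2^i$,

$$\psi^\top X^{-1}\psi\le(1+1/n)|\psi|_b^2 \tag{16}$$

on a subspace $\mathcal W_i$ of codimension at most $d_{l+1}+\dots+d_i$. For $i=l$ this holds on the whole space.

For the induction step, put $F=-(A+\frac b2I)^\top-C^\top CY_b$. The Riccati equations give

$$\begin{aligned}
F&=Q_b\big(A+\tfrac b2I-BB^\top Q_b\big)Q_b^{-1},\\
F^\top Y_b+Y_bF&=-BB^\top-Y_bC^\top CY_b,\\
F^\top Y_{b/2}+Y_{b/2}F+\tfrac b2Y_{b/2}&=F^\top Y_b+Y_bF+(Y_{b/2}-Y_b)C^\top C(Y_{b/2}-Y_b).
\end{aligned}$$

Let $\mathcal V$ be the spectral subspace of $F$ for $\operatorname{Re}s\le-3b/8$. By the first identity it has codimension $d_i$. By the second, $e^{Fs}$ is a contraction in $|\cdot|_b$.

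The restriction $S$ of $e^{F/b}$ to $\mathcal V$ has spectral radius at most $e^{-3/8}$. Let $m=\dim\mathcal V$. On the circle $|\lambda|=e^{-1/3}$, in the operator norm induced by $|\cdot|_b$,

$$\|(\lambda I-S)^{-1}\|_{\rm op}\le\frac{\|\lambda I-S\|_{\rm op}^{m-1}}{|\det(\lambda I-S)|}\le69^n.$$

Cauchy's formula gives $\|S^r\|_{\rm op}\le69^ne^{-r/3}$. Therefore

$$|e^{Fs}\psi|_b^2\le e^{10n-2bs/3}|\psi|_b^2,\qquad\psi\in\mathcal V. \tag{17}$$

The third identity gives $\frac d{ds}\big(e^{bs/2}|e^{Fs}\psi|^2_{b/2}\big)\ge e^{bs/2}\frac d{ds}|e^{Fs}\psi|_b^2$. For $\psi\in\mathcal V$, integration by parts yields

$$|\psi|_{b/2}^2\le|\psi|_b^2+\frac b2\int_0^\infty e^{bs/2}|e^{Fs}\psi|_b^2\,ds.$$

Apply this to $e^{FN/b}\psi$ and use (17):

$$|e^{FN/b}\psi|_{b/2}^2\le4e^{-10n/3}|\psi|_b^2\le\frac1{2n}|\psi|_b^2. \tag{18}$$

During the stage, $\Delta=X^{-1}-Y_b$ satisfies $\dot\Delta=F^\top\Delta+\Delta F-\Delta C^\top C\Delta$. If $X_{\rm in}$ is the value of $X$ at the start of the stage, then at its end

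$$\Delta\preceq e^{F^\top N/b}X_{\rm in}^{-1}e^{FN/b}.$$

Together with (18) and the induction hypothesis, this proves (16) on

$$\mathcal W_i=\{\psi\in\mathcal V:e^{FN/b}\psi\in\mathcal W_{i-1}\},$$

which has the required codimension.

*Step 3: choice of $Q$.* Put $D=\sum_{l<i\le k}d_i$. By (15), the eigenvalues of $X_0^{-1}X_1$ lie in $[1,e]$. By (15), (16), and the min–max principle, at most $D$ of them exceed $1+1/n$. Hence

$$\log\det X_1-\log\det X_0\le D+1.$$

On the last interval, which has length $1/a$, the derivative of $\log\det X$ is $\operatorname{tr}(X^{-1}\mathcal R_a(X))$. The mean value theorem provides $Q$. ∎

### Restoring the Decay Rate

The gains defined by the matrices of Auxiliary Lemma 4 need not give the decay rate $a/2$. The next lemma corrects them. Its determinant argument adapts the scalar-multiple construction of Sz.-Nagy and Foias [15].

**Auxiliary Lemma 5.** *Let $0<b\le a\le\bar\alpha$. Suppose that $Q,P\succ0$ satisfy $\mathcal R_a(Q)\succeq0$ and $\mathcal R_a^\circ(P)\succeq0$, and put*

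$$\delta=\operatorname{tr}\big(Q^{-1}\mathcal R_a(Q)\big)+\operatorname{tr}\big(P^{-1}\mathcal R_a^\circ(P)\big).$$

*There is a scalar, strictly proper, real rational $V$ with poles in $\operatorname{Re}s<-a/2$ such that $\|V\|_a^2\le\delta$ and*

$$q(b)\le4c(Q,P)+2\|VG'\|_b^2\qquad\text{for every }G'\in\mathcal G_b.$$

*Either $V\equiv0$, or $V$ has no zeros in $\operatorname{Re}s>-a/2$.*

*Proof.* Take the observer-based controller with $K=-B_2^\top Q$ and $L=-PC_1^\top$, and put $C_K=C_2+D_2K$. Its closed-loop transfer function is $G_0=G_c-G_uKG_f$, where

$$[\,G_u\;\;G_c\,]=C_K(sI-A-B_2K)^{-1}[\,B_2\;\;B_1\,]+[\,D_2\;\;0\,],\qquad G_f=(sI-A-LC_1)^{-1}(B_1+LD_1).$$

*Step 1: a scalar factor that stabilizes $G_0$.* In this step, shift the frequency variable so that the line $\operatorname{Re}s=-a/2$ becomes the imaginary axis. Put $R=\mathcal R_a(Q)$ and $A_d=A+\frac a2I+B_2K-Q^{-1}R$. Then

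$$A_d^\top Q+QA_d=-C_K^\top C_K-R.$$

An eigenvector of $A_d$ with an eigenvalue in the closed right half-plane would be annihilated by $C_2$, $K$, and $R$. This contradicts observability, so $A_d$ is Hurwitz.

Consider the auxiliary system

$$\dot x=A_dx+Q^{-1}R^{1/2}v+B_2r,\qquad y_0=v-R^{1/2}x,\qquad z=C_Kx+D_2r.$$

Direct differentiation shows that it is lossless:

$$\frac d{dt}x^\top Qx=\|v\|^2+\|r\|^2-\|y_0\|^2-\|z\|^2.$$

Let $W_1,W_2$ be its transfer functions from $v$ to $y_0,z$. On the axis, $W_1^*W_1+W_2^*W_2=I$. The transfer function $W_r$ from $r$ to $(y_0,z)$ is a contraction. The free response $W_x$ of $(y_0,z)$ from the initial state $B_1$ has energy $\operatorname{tr}(B_1^\top QB_1)$.

Imposing $y_0=0$ restores the state matrix $A+\frac a2I+B_2K$. Thus, with $H_1=\det W_1$,

$$H_1[\,G_u\;\;G_c\,]=[\,-W_2\operatorname{adj}W_1\;\;\;H_1I\,]\,[\,W_r\;\;W_x\,].$$

The first factor on the right is stable. Almost everywhere on the axis, its squared operator norm is

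$$|H_1|^2\big(1+\|W_2W_1^{-1}\|_{\rm op}^2\big)=|\det W_1|^2\,\|W_1^{-1}\|_{\rm op}^2\le1,$$

because all singular values of $W_1$ are at most $1$. So $H_1G_u$ is a stable contraction, and $H_1G_c$ is stable with energy at most $\operatorname{tr}(B_1^\top QB_1)$. Also, $|H_1|\le1$ and $H_1=1-\operatorname{tr}(Q^{-1}R)/s+O(s^{-2})$.

Apply the same construction to the dual plant, with initial state $K^\top$. It gives $H_2$ such that $H_2KG_f$ is stable with energy at most $\operatorname{tr}(KPK^\top)$. For $H=H_1H_2$, we conclude that $HG_0$ is stable and

$$\|HG_0\|_a^2\le2c(Q,P).$$

Put $V=1-H$. Its impulse response starts at the value $\delta$, and $|V|^2\le2\operatorname{Re}V$ because $|H|\le1$. By Fourier inversion,

$$\|V\|_a^2\le\frac1\pi\int_{\mathbb R}\operatorname{Re}V(\mathrm i\omega)\,d\omega=\delta.$$

The statement about zeros follows from the maximum principle for $H$.

*Step 2: combining two controllers.* In this step, "stable" means that all poles lie in $\operatorname{Re}s<-b/2$ in the original variable. By the Youla parametrization [11], the closed loops of strictly proper LTI controllers have the form $G_1+G_2\Theta G_3$. Here the $G_i$ are stable and $\Theta$ is strictly proper, and stable $\Theta$ give exactly $\mathcal G_b$.

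Under (A1) and (A2), $G_2$ and $G_3$ have full-rank feedthrough and no invariant zeros. They therefore have a stable left inverse and a stable right inverse, respectively.

Let $\Theta_0$ and $\Theta'$ be the parameters of $G_0$ and $G'$. Since $G_2(H\Theta_0)G_3=HG_0-HG_1$ is stable, so is $H\Theta_0$. The stable parameter $H\Theta_0+V\Theta'$ then shows that $HG_0+VG'\in\mathcal G_b$. The triangle inequality and $\|\cdot\|_b\le\|\cdot\|_a$ complete the proof. ∎

It remains to extract a suitable $G'$ from the periodic design. Let $r_0$ be the least cell length such that the cells with $\ell_j\le r_0$ fill at least $0.9$ of the period. Then the cells with $\ell_j\ge r_0$ fill at least $0.1$ of it, and $\bar\alpha=p/T\ge0.9/r_0$.

**Auxiliary Lemma 6.** *Let $ar_0\le\frac13$ and $b=a/8$, and let $V$ have the properties stated in Auxiliary Lemma 5. Then some $G'\in\mathcal G_b$ satisfies*

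$$\|VG'\|_b^2\le90J\|V\|_a^2.$$

*Proof.* Assume $V\not\equiv0$. Note that $J>0$, by Auxiliary Lemma 2 with Riccati solutions for a small rate.

*Step 1: a good time origin.* Let $\mathbf 1_0$ be the indicator of the cells with $\ell_j\le r_0$. Apply the maximal inequality to $1-\mathbf 1_0$ in both directions at level $\frac12$, and to $\zeta$ forward at level $2J$. The exceptional fractions total at most $0.2+0.2+0.5<1$. We may therefore move the time origin so that, for all $t>0$,

$$\int_0^t\mathbf 1_0\ge\frac t2,\qquad\int_{-t}^0\mathbf 1_0\ge\frac t2,\qquad\int_0^t\zeta\le2Jt. \tag{19}$$

*Step 2: a filtered plant.* Generate $w$ by passing each component of a new disturbance through a minimal realization of $V$. Add a separate disturbance $\varepsilon w'$ to $y$. After rescaling $y$, this augmented plant satisfies the orthogonality conditions in (A1) and (A2).

Shifted by $b/2$, it is stabilizable from each input and detectable from each output. Indeed, $V$ has neither poles nor zeros in $\operatorname{Re}s\ge-b/2$, so the Hautus tests reduce to those for (4).

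Formula (5) therefore applies to it, with positive semidefinite stabilizing solutions [11]. Let $\hat q$ be its optimal value at rate $b$. Applied to (4), the optimal controller gives $G'\in\mathcal G_b$ with $\|VG'\|_b^2\le\hat q$.

Now connect the *periodic* controller to the augmented plant, and let $\hat G$ be the impulse response. We claim that

$$\frac{\hat q}a\le\int_0^\infty\!\int_{\tau<\min\{t,1/a\}}e^{b(t-\tau)}\|\hat G(t,\tau)\|^2\,d\tau\,dt. \tag{20}$$

To see this, write (12) for the augmented plant, with its Riccati solution at rate $b$, the weight $\rho=e^{bt}$, and $[0,1/a]$ in place of $I_j$. Multiply by $e^{-b\tau}$ and integrate over $\tau<1/a$. Each $\tau\in[0,1/a]$ contributes the first trace in $\hat q$. For each $t\in[0,1/a]$, the function $E(t,t-s)^\top$ is a dual output, so it contributes at least the second trace. This proves (20).

*Step 3: estimating (20).* The channel $w'$ contributes $O(\varepsilon^2)$, since $b<\bar\alpha$. The other channel has the response $\int_\tau^tG(t,\sigma)V(\sigma-\tau)\,d\sigma$. Put

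$$f(t,\sigma)=b(t-\sigma)-(a-b)(\sigma-1/a)_+ .$$

By the Minkowski and Cauchy–Schwarz inequalities, the inner integral in (20) for this channel is at most

$$\|V\|_a^2\Big(\int_{-\infty}^t\|G(t,\sigma)\|e^{f/2}d\sigma\Big)^2\le\|V\|_a^2\,\zeta(t)\int_{-\infty}^t\alpha(\sigma)e^{\theta(\sigma)-\theta(t)+f}d\sigma. \tag{21}$$

We have

$$f(t,\sigma)\le\tfrac12\big(\theta(t)-\theta(\sigma)\big)+1-bt. \tag{22}$$

For $\sigma\ge t/4$, this follows from $f\le bt-a\sigma+1$. For $\sigma<t/4$, (19) gives $\int_\sigma^t\mathbf 1_0\ge(t-\sigma)/4$. Counting cells then gives $\theta(t)-\theta(\sigma)\ge(t-\sigma)/(4r_0)-2$. Since $f\le3b(t-\sigma)-bt$ and $3b\le1/(8r_0)$, (22) follows in this case too.

By (22), the last integral in (21) is at most $2e^{1-bt}$. By (19), $\int_0^\infty e^{-bt}\zeta\,dt\le2J/b$. Hence

$$\hat q\le32eJ\|V\|_a^2+O(\varepsilon^2).$$

Since $32e<90$, a small $\varepsilon$ gives the claim. ∎

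### Proof of Theorem 2

*Lower bound.* Suppose that some $M\ge50$ satisfies $2M^2+2\le n$ and $2^{M-1}\le\kappa$, and take the largest such $M$. Theorem 1 and Auxiliary Lemma 1 give $\Gamma\ge M/4224$ in all three problems. If there is no such $M$, then $\min\{\sqrt n,\log2\kappa\}$ is bounded by an absolute constant, and $\Gamma\ge1$ suffices.

For the upper bounds, Auxiliary Lemma 1 allows us to consider only (O).

*Upper bound in terms of $\kappa$.* Since $\mu_j\ge\max\{\ell_j,2/\bar\alpha\}$, we may apply Auxiliary Lemma 2 with $a=1/(2\mu_j)$, $Q=Q_a$, and $P=P_a$. As $c(Q_a,P_a)=q(a)\ge aJ_0$,

$$J_0\ell_j^2\le30\mu_jZ_j. \tag{23}$$

We have $\mu_j\le2/\inf\alpha\le2\kappa T/p$. By (9),

$$\sum_j\mu_j\le T+\int_{T/p}^{2\kappa T/p}\frac{4T}\lambda\,d\lambda=T(1+4\log2\kappa).$$

Take square roots in (23), sum over $j$, and use the Cauchy–Schwarz inequality and (9). This gives

$$J_0\le90(1+4\log2\kappa)J.$$

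*Upper bound in terms of $n$.* Define a localized maximal function by

$$\nu_j=\sup_{r\in\mathbb N}\frac{S_{jr}}{\pi_r},\qquad \pi_r=r\Big(1+\frac rN\Big).$$

Since $\nu_j\le\sum_{i\in\mathbb Z}\ell_i/\pi_{|i-j|+1}$,

$$\sum_j\nu_j\le2T\sum_{r\ge1}\Big(\frac1r-\frac1{r+N}\Big)\le2T(1+\log N)\le8T\sqrt n. \tag{24}$$

Scan the integers $i$ with $2^i\le\bar\alpha$ in increasing order. Mark $i$ whenever the sum of $d_i+d_i^\circ$ since the previous mark exceeds $\sqrt n$. By Auxiliary Lemma 3, there are at most $56\sqrt n$ marks. On every run of unmarked integers, the sum is at most $\sqrt n$.

Fix a cell with $\ell_j\ge r_0$, and choose three integers:

- $k_0$ is the largest integer with $2^{k_0}\le1/(512\nu_j)$;
- $l$ is the largest integer not exceeding $k_0$ with $2^l\le1/(4\mu_j)$;
- $k$ is the largest integer in $[l,k_0]$ such that $(l,k]$ contains no mark.

Since $\ell_j\le2\nu_j$, we have $2^{k_0}r_0\le2^{k_0}\ell_j\le1/256$, and so $2^{k_0}\le\bar\alpha$. Put $a_j=2^k$.

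Take $Q,g$ and $P,g^\circ$ from Auxiliary Lemma 4. If $r\le N$, then $g(S_{jr})\le2a_j\nu_jr\le r/2$. If $r>N$, then

$$g(S_{jr})\le2^l\mu_jr+4r\sqrt{2a_j\nu_j}\le r/2.$$

The same bounds hold for $g^\circ$. Auxiliary Lemma 2 therefore gives $c(Q,P)\le15Z_j/\ell_j^2$.

Auxiliary Lemma 5 applies with $\delta\le a_j(2+\sqrt n)\le3a_j\sqrt n$. Together with Auxiliary Lemma 6, it yields

$$\frac{a_jJ_0}8\le q(a_j/8)\le\frac{60Z_j}{\ell_j^2}+540\,a_j\sqrt n\,J.$$

If $J_0\le8640\sqrt n\,J$, we are done. Otherwise the last term is at most $a_jJ_0/16$, and

$$J_0\ell_j^2\le960Z_j/a_j\qquad\text{whenever }\ell_j\ge r_0. \tag{25}$$

It remains to sum $1/a_j$. If $k=k_0$, then $1/a_j\le1024\nu_j$. Otherwise $i=k+1$ is marked and $l<i\le k_0$, so $\mu_j>2^{-i-2}$ and $1/a_j=2^{1-i}$. By (9), each mark accounts for at most $32T$ in the sum. With (24),

$$\sum_{\ell_j\ge r_0}\frac1{a_j}\le(8192+32\cdot56)\,T\sqrt n\le10^4\,T\sqrt n.$$

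Finally, (25), (9), and the Cauchy–Schwarz inequality give

$$\frac{T^2}{100}\le\Big(\sum_{\ell_j\ge r_0}\ell_j\Big)^2\le\frac{960}{J_0}\cdot3JT\cdot10^4\,T\sqrt n.$$

Thus $J_0\le3\cdot10^9\sqrt n\,J$. ∎

### Proof of Theorem 3

For (O), apply (23) to a longest cell. There $\mu_j\le2\ell_j$ and $Z_j\le3\ell_j\sup\zeta$, so $J_0\le180\sup\zeta$.

For (S) and (F), put $\varphi(t)=e^{\theta(t)-\bar\alpha t}$. This function is periodic, so

$$\int\alpha\varphi^{\pm1}=\bar\alpha\int\varphi^{\pm1},$$

where integrals without limits are over one period.

In (S), each $G(\cdot,\tau)$ is a plant output from the initial state $B_1$. By (10), its energy with the weight $e^{\bar\alpha(t-\tau)}$ is at least $q(\bar\alpha)$. From (2) and the Cauchy–Schwarz inequality,

$$\int\frac\zeta\varphi\ge q(\bar\alpha)\int\frac1{\alpha\varphi}\ge q(\bar\alpha)\frac{\big(\int\varphi^{-1}\big)^2}{\int\alpha\varphi^{-1}}=\frac{q(\bar\alpha)}{\bar\alpha}\int\frac1\varphi .$$

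In (F), each $G(t,t-s)^\top$, as a function of $s$, is a dual output from the initial state $C_w^\top$. So is the transpose of the average

$$\bar G(s)=\frac{\int\varphi(t)G(t,t-s)\,dt}{\int\varphi}.$$

Hence $\|\bar G\|_{\bar\alpha}^2\ge q(\bar\alpha)$. Moreover,

$$\int\varphi(t)\,\alpha(t-s)\,e^{\theta(t-s)-\theta(t)}dt=\bar\alpha e^{-\bar\alpha s}\int\varphi.$$

Apply the Cauchy–Schwarz inequality in $t$ and integrate over $s$. This gives

$$\frac{q(\bar\alpha)}{\bar\alpha}\le\frac{\|\bar G\|^2_{\bar\alpha}}{\bar\alpha}\le\frac{\int\varphi\zeta}{\int\varphi}.$$

In both problems, a weighted mean of $\zeta$ is at least $q(\bar\alpha)/\bar\alpha$. ∎
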